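# A Logarithmic Law for the Second-Largest Tolerable Delay in Networks of Unstable First-Order Agents with Individual Delay Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consensus criterion that gives each agent its own delay interval can admit longer delays than one based on a common interval. This study determines the order of the largest possible improvement for $m$ identical scalar agents with an unstable pole $a$, a static protocol with fixed gain $K>a$, and unweighted directed graphs. Since the delay of a leader is irrelevant, tolerance is measured by the second-largest upper delay bound. Under a common interval, this bound is below $1/a$. Under individual intervals, its supremum over all graphs is shown to lie between $c\ln m/a$ and $(2+o(1))\ln m/a$ for large $m$, with $c>0$. In the constructed graphs, a fixed number of agents have narrow delay intervals starting at a large value $\tau$, and the others are nearly delay-free. For this pattern, the sharp limit is $a\tau=\ln\ln m+O(1)$ if the slow agents have bounded in-degree, whereas the presence of a leader forces $a\tau<2$.

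## 1. Introduction

Consensus protocols let the members of a multi-agent system (MAS) agree by exchanging relative measurements. When the agents are open-loop unstable, input delays limit what such protocols can achieve.

For homogeneous delays, this limit has been studied extensively. A static protocol cannot synchronize scalar agents with pole $a>0$ once the delay reaches $1/a$; see Xu et al. (2013) and Proposition 1(i) below. Ma et al. (2021) and Ma (2022) study the margins of proportional-derivative protocols. For a single plant with an unknown constant delay, Middleton and Miller (2007) prove the limit $2/a$ for linear time-invariant controllers. Other works enlarge the protocol with predictors or observers (Zhou and Cong, 2014; Jiang et al., 2022).

For heterogeneous delays, Bliman and Ferrari-Trecate (2008) and Tian and Liu (2008) treat integrators, and Savino et al. (2016) treat linear agents whose delays share one interval. Lee, Lee and Park (2026) assign an interval $[\tau_k^l,\tau_k^u]$ to each agent and derive linear matrix inequalities (LMIs) of adjustable order $N$. Their formulation raises the question of how much delay any criterion with individual intervals could admit.

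This study answers that question, up to constant factors, for unstable scalar agents in the model of Lee et al. For every gain $K>a$, any fixed number of agents can have arbitrarily long delays, provided that their intervals are narrow and enough nearly delay-free agents are suitably connected to them. The protocol is unchanged, so the graph alone compensates the delay. Conversely, exponentially many agents are necessary, whatever the delays of the other agents. To the author's knowledge, neither statement was known.

The construction uses several existing ideas:

- Stabilization by building a zero-free function comes from strong stabilization (Youla et al., 1974), where high compensator order can be unavoidable (Smith and Sondergeld, 1986).
- Covering signed coefficients by a dominant positive mode comes from positive realization theory (O'Cinneide, 1990; Benvenuti and Farina, 2004).
- Implementing weights by trees follows Knuth and Yao (1976).

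In a related delay-free construction, Gregosiewicz (2026) adds states to a Markov chain to move its spectrum toward zero. Here the roots of a delay equation must be moved away from the consensus mode, with 0–1 weights and a bound on the size.

*Notations:* $1_m$ is the vector of ones and $\|\cdot\|_\infty$ is the maximum absolute row sum. Zeros are counted with multiplicity. The positive constants $c$ and $C$ may change from line to line. They depend only on $K/a$ and on the number $q$ of slow agents.

## 2. Problem Statement

### 2.1 Graph theory

A graph has vertices $1,\dots,m$, with $m\ge2$, and adjacency entries $a_{kl}\in\{0,1\}$, $a_{kk}=0$. Agent $k$ *listens to* agent $l$ if $a_{kl}=1$. Its in-degree is $d_k=\sum_l a_{kl}$, and it is a *leader* if $d_k=0$. The Laplacian is $L=\mathrm{diag}(d_k)-[a_{kl}]$.

By diagonal dominance, the principal minors of $L$ are nonnegative. For positive $y_1,\dots,y_m$, the Neumann series gives

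$$\big[(\mathrm{diag}(y_l)+L)^{-1}\big]_{kk}\ge \frac1{y_k+d_k}.\tag{1}$$

### 2.2 System description

Consider

$$\dot x_k(t)=ax_k(t)+u_k(t-\tau_k(t)),\qquad u_k(t)=-K\sum_l a_{kl}\big(x_k(t)-x_l(t)\big),\tag{2}$$

where $x_k\in\mathbb R$ and $K>a>0$. **Time is rescaled so that $a=1$ and $K>1$.** All delays below are therefore in units of $1/a$.

A graph *tolerates* the intervals $[\tau_k^l,\tau_k^u]$ if all differences $x_k-x_l$ tend to zero for all continuous initial histories and all measurable delays in these intervals. Let $\bar\tau(m)$ be the supremum of the second-largest $\tau_k^u$ over all graphs with $m$ agents and all tolerated intervals.

For constant delays, let $s$ be the Laplace variable, put $z=s-1$, and define

$$F(z)=\frac1z\det\Big(zI+K\,\mathrm{diag}\big(e^{-(z+1)\tau_k}\big)L\Big),\qquad H_0=\{\mathrm{Re}\,z\ge-1\}.$$

**Lemma 1.** Constant delays $\tau_k$ are tolerated if and only if $F$ has no zero in $H_0$. In that case, the intervals $[\tau_k,\tau_k+\varepsilon]$ are tolerated for some $\varepsilon>0$.

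*Proof.* Since $L1_m=0$, $F$ is the characteristic function of the retarded system for $\xi=(x_1-x_k)_{k\ge2}$. Such a system is exponentially stable if it has no characteristic root with $\mathrm{Re}\,s\ge0$, and has a nondecaying solution otherwise (Hale and Verduyn Lunel, 1993, Ch. 7).

Let $h=1+\max\tau_k$ and $\varepsilon\le1$. For $t\ge h$, perturbing the delays changes the right side by $O(\varepsilon)\sup_{[t-2h,t]}|\xi|$. For small $\alpha>0$, variation of constants shows that $X(t)=\sup_{t'\le t}e^{\alpha t'}|\xi(t')|$ satisfies $X(t)\le O(1)+O(\varepsilon)X(t)$. Thus $X$ is bounded for small $\varepsilon$. ∎

**Lemma 2.** Let $f(u)=u+\alpha+\beta\psi(u)e^{-u}$, where $\alpha,\beta\in\mathbb C$ and $\psi$ is analytic with $|\psi-1|\le1/100$ on $|u|\le9$. Then $f$ has at most $C$ zeros $u_j$ in $|u|\le3$, and $|f(0)|\ge c\prod_j|u_j|$. Both constants are absolute.

*Proof.* Let $\mu=|f(u_0)|$ be the maximum of $|f|$ on $\{-1,0,1\}$. We have $|f(1)-2f(0)+f(-1)|\ge|\beta|$. The values $f(0)$ and $f(1)$ then give $1+|\alpha|+|\beta|\le C\mu$, so $|f|\le C\mu$ on $|u|\le9$. Jensen's formula at $u_0$, with radii 4 and 8, bounds the number of zeros.

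The function $\tilde f=f/\prod_j(u-u_j)$ has no zero in $|u|\le3$. It satisfies $|\tilde f(u_0)|\ge c\mu$ and, by the maximum principle, $|\tilde f|\le C\mu$ on $|u|\le4$. Harnack's inequality for $\ln(C\mu/|\tilde f|)$ gives $|\tilde f(0)|\ge c\mu\ge c$. ∎

The next lemma provides a smoothed Weierstrass primary factor.

**Lemma 3.** For each $n\ge1$ there is a real polynomial $S$ such that $E(w)=(1-w)e^{S(w)}$ satisfies

$$|S(w)|\le(1+\ln4n)\max(1,|w|)^{4n},\qquad |\log E(w)|\le\frac{128\,|w|^n}{(n|1-w|)^4}.$$

The first bound holds for all $w$, and the second for $|w|<1$.

*Proof.* Put

$$\phi(u)=u^n\Big(\frac{1+u+\dots+u^{n-1}}n\Big)^3,\qquad S(w)=\int_0^w\frac{1-\phi(u)}{1-u}\,du.$$

The coefficients of $\phi$ are nonnegative and sum to one. The integrand is therefore a polynomial of degree below $4n$ with coefficients in $[0,1]$, which gives the first bound.

For $|w|<1$, we have $\log E(w)=-\int_0^w\phi(u)(1-u)^{-1}du$. On the segment $[0,w]$, use $|\phi(u)|\le8|u|^n/(n|1-u|)^3$ and $|1-u|\ge|1-w|/2$. ∎

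## 3. Main Result

Fix an integer $q\ge2$. A graph is called *$(\tau,d)$-admissible* if agents $1,\dots,q$ have in-degree at most $d$ and the graph tolerates the constant delays

$$\tau_1=\dots=\tau_q=\tau,\qquad \tau_k=0\quad(k>q).$$

By Lemma 1, it then tolerates arbitrarily fast variation within sufficiently narrow intervals.

**Theorem 1.** There is $\tau_0=\tau_0(K,q)$ such that, for every $\tau\ge\tau_0$ and every integer $d\ge1$, a $(\tau,d)$-admissible graph exists with

$$\ln m\le C\,(\tau+e^\tau/d).$$

*Proof.* **Step 1: Parameters.** Replace $d$ by $\min\{d,\lfloor e^\tau/(10K\tau)\rfloor\}$ and put $\gamma=Kde^{-\tau}$. Then $\gamma\tau\le1/10$, and it suffices to achieve $\ln m\le C/\gamma$.

Let $\Theta\ge6$ be a constant, to be fixed in Step 3, and set

$$T=\Theta/\gamma,\quad D=\lceil e^{60T}\rceil,\quad r=KD,\quad n=\lceil rT\rceil,\quad n_0=\lceil r^{1/2}\rceil,\quad J=\lceil r^{3/2}\rceil.$$

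Note that $T\ge60\tau$. All estimates below hold for large $\tau_0$, uniformly in $d$.

For an integer $\nu\ge1$, write

$$z^2+K(\nu+q+1)z+qK^2=(z+p)(z+p'),\qquad 0<p<K<p'.\tag{3}$$

Since $p\sim qK/\nu$ as $\nu\to\infty$, we can choose $\nu\le C/\gamma$ with $\gamma/16\le p\le\gamma/8$. Then $d,\nu\le D$.

For $p_0\in\{0,p\}$, define

$$\zeta=\frac r{z+r},\quad \kappa=\frac{K\zeta^{n_0}}{z+K},\quad \psi=1+p_0\frac{1-\kappa}z,\quad U=z+p_0+\gamma\psi e^{-z\tau}.$$

Put $\eta=1/(q+3)$ and $\rho_1=1-\gamma/(4r)$. Steps 2–4 produce a real polynomial $g=\sum_{l=1}^Jg_l\zeta^l$ such that

$$|g_l|\le\eta\,\frac pr\,\rho_1^l,\tag{4}$$

$$|U-\gamma e^{-z\tau}\kappa g|\ge\tfrac12\exp(-r^{1/4})\quad\text{on }H_0.\tag{5}$$

**Step 2: Zeros of $U$.** Let $\sigma=\min(1,K-1)/3$ and $H_i=\{\mathrm{Re}\,z\ge-1-i\sigma\}$. On $H_2$ we have $|\kappa|\le C$. Since $\kappa(0)=1$, the maximum principle on the unit disc also gives $|(1-\kappa)/z|\le C$ on $H_2$. Hence $|\psi-1|\le1/100$ there.

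Let $z_j$ be the zeros of $U$ in $H_1$, and put $\delta_j=-\mathrm{Re}\,z_j$. If $\delta_j\le\gamma/2$, the equation $U(z_j)=0$ gives $|z_j|\le1.2\gamma$. Then $|\psi(z_j)e^{-z_j\tau}-1|\le0.14$, and the same equation gives $\delta_j\ge0.86\gamma$, a contradiction. Therefore

$$\delta_j>\gamma/2,\qquad |z_j|\le2\gamma e^{\tau\delta_j}\le2\gamma e^{4\tau/3}.\tag{6}$$

Lemma 2 applies to $f(u)=\tau U(z+u/\tau)$ for each $z\in H_1$. Covering by discs of radius $3/\tau$ shows that, for $R\ge1$, at most $CR^2$ of the $z_j$ satisfy $\tau|z_j|\le R$. If $Z$ denotes their total number, it follows that

$$\sum_j(1+\tau|z_j|)^{-3}\le C,\qquad Z\le e^T.\tag{7}$$

**Step 3: Removal of the zeros.** With $E$ from Lemma 3, define

$$w_j=\frac{r+z_j}{r+z},\qquad \Pi=\prod_jE(w_j),\qquad Y=\frac{e^{z\tau}U}{\gamma\kappa},\qquad V=Y\Big(1-\frac1\Pi\Big).$$

Then

$$U-\gamma e^{-z\tau}\kappa V=U/\Pi.\tag{8}$$

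In terms of the polynomial $\lambda=1/\kappa=(1+z/K)(1+z/r)^{n_0}$,

$$Y=\lambda\,\frac{z+p_0}\gamma\,e^{z\tau}+\lambda+p_0\frac{\lambda-1}z .$$

Thus $Y$ is entire, and its zeros cancel those of $\Pi$. Consequently, $V$ has a Laurent expansion $\sum_{l\in\mathbb Z}g_l\zeta^l$ on $0<|\zeta|<\infty$. Its coefficients are real by conjugate symmetry. Let $g$ be the part with $1\le l\le J$.

On the disc $|z+r|\le r$, we have $|\lambda|\le1+|z|/K$ and $|(\lambda-1)/z|\le1/K+n_0/r$. Hence, on this disc,

$$|Y|\le C(1+|z|/\gamma)^2.\tag{9}$$

Consider the circle $\Gamma:|z+r|=r-\gamma/4$, on which $|\zeta|=1/\rho_1$. By (6),

$$|r+z_j|\le r-\delta_j+\frac{|z_j|^2}{2r}\le r-\frac\gamma4-\frac{\delta_j}4 .$$

For $z\in\Gamma$, this gives $|w_j|^n\le e^{-T\delta_j/4}$ and $|z-z_j|\ge\gamma/8$. It follows that

$$n|1-w_j|\ge\frac{|z-z_j|}\gamma\ge\frac{1+|z|/\gamma}{9(1+|z_j|/\gamma)}.$$

Moreover, (6) and $T\ge60\tau$ imply

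$$e^{-T\delta_j/4}\le e^{-\Theta/16}e^{-7\tau\delta_j}\le Ce^{-\Theta/16}(1+|z_j|/\gamma)^{-7}.$$

Lemma 3, (7) and $1/\gamma\ge\tau$ now yield

$$|\log\Pi|\le Ce^{-\Theta/16}(1+|z|/\gamma)^{-4}\quad\text{on }\Gamma,$$

with $C$ independent of $\Theta$. For large $\Theta$, (9) gives $|V|\le Ce^{-\Theta/16}(1+|z|/\gamma)^{-2}$ on $\Gamma$.

On $\Gamma$, $|z|$ is at least $2/\pi$ times the arc distance from $z$ to $-\gamma/4$. The mean of $|V|$ over $\Gamma$ is therefore at most $Ce^{-\Theta/16}\gamma/r$. Since $p\ge\gamma/16$, Cauchy's formula proves (4) once $\Theta$ is fixed large enough.

**Step 4: Truncation.** For $|z+r|\ge r-3$ we have $|w_j|\le r/(r-3)$, so Lemma 3 and (7) give

$$\sum_j|S(w_j)|\le e^{14T}.\tag{10}$$

Let $z\in H_0$. All zeros of $U$ within distance $3/\tau$ of $z$ lie in $H_1$. By Lemma 2,

$$|U(z)|\ge\frac c\tau\prod_{|z-z_j|\le3/\tau}\tau|z-z_j|.$$

Also, $|1-w_j|\le\min(3,\tau|z-z_j|)$ for every $j$. Since $r^{1/4}\ge e^{15T}$, we obtain

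$$|U/\Pi|\ge c\,\tau^{-1}3^{-Z}\exp(-e^{14T})\ge\exp(-r^{1/4})\quad\text{on }H_0.\tag{11}$$

The discarded Laurent coefficients are estimated on two circles.

- On $|z+r|=r-3$, we have $|1-w_j|\ge1/r$. Thus (9) and (10) give $|V|\le\exp(r^{1/4})$, and so $|g_l|\le\exp(r^{1/4})(1-3/r)^l$.
- On $|z+r|=2r$, we have $|w_j|\le1/2$, $|\log\Pi|\le2^{-n}$ and $|Y|\le Cr^32^{n_0}e^{r\tau}$. Since $n\ge60r\tau$, this gives $|V|\le e^{-r}$, and so $|g_l|\le e^{-r}2^{-|l|}$ for $l\le0$.

On $H_0$ we have $|\zeta|\le r/(r-1)$ and $|\gamma e^{-z\tau}\kappa|\le Ce^\tau$. Where also $|\zeta|\ge3/4$,

$$|V-g|\le3e^{-r}+r\exp(r^{1/4}-2r^{1/2})\le\exp(-r^{1/2}),$$

and (5) follows from (8) and (11). Where $|\zeta|<3/4$, we have $|z|\ge r/3$ and, by (4), $|g|\le1$. The left side of (5) is then at least $r/3-Ce^\tau\ge1$.

**Step 5: Nonnegative weights.** Let $g^-$ and $g^+$ be the polynomials obtained for $p_0=0$ and $p_0=p$, respectively. Their coefficients are taken to be zero for $l>J$. With $\rho=1-p/r$, write

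$$b=\frac p{z+p}=\sum_{l\ge1}b_l\zeta^l,\qquad b_l=\frac pr\rho^{l-1},\qquad b+(1-b)g^+=\sum_{l\ge1}c_l\zeta^l.$$

By (4) and $\gamma/4\ge2p$,

$$|g_l^\pm|\le\eta b_l,\qquad \sum_{i<l}|g_i^+|b_{l-i}\le\eta b_l\,\frac pr\sum_{i\ge1}(\rho_1/\rho)^i\le\eta b_l.$$

Hence $c_l\ge(1-2\eta)b_l$, and the numbers

$$\omega_l'=(c_l-g_l^-)/q,\qquad\omega_l=\omega_l'+g_l^-\qquad(1\le l\le J)$$

are nonnegative. For $l>J$, the sequence $c_l$ is geometric with ratio $\rho$. Thus $\sum_{l>J}c_l\zeta^l=\beta\zeta^Jb$ for some $\beta\ge0$. Evaluation at $z=0$ gives $\sum_{l\le J}c_l+\beta=1$.

**Step 6: The network.** Multiple edges are allowed for the moment, and vertices are identified with their transformed signals. A delay-free vertex $v$ listening to $v_1,\dots,v_e$ obeys $(z+Ke)v=K\sum_i v_i$. Let $\bar x$ be the mean of the slow agents $x_1,\dots,x_q$. All vertices added below are delay-free.

For each $i\le q$, add a vertex $v_{i,0}$ listening once to $x_i$. For $1\le l\le J$, add $v_{i,l}$ listening $D$ times to $v_{i,l-1}$. Then

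$$v_{i,l}=\frac K{z+K}\zeta^lx_i.$$

Add two vertices $h_1$ and $h_2$. Let $h_1$ listen once to $h_2$, and let $h_2$ listen $\nu$ times to $h_1$ and once to each $v_{i,J}$. By (3),

$$h_\iota=t_\iota\,\frac{K\zeta^J}{z+K}\,\bar x,\qquad t_1=\frac{pp'}{(z+p)(z+p')},\qquad t_2=\Big(1+\frac zK\Big)t_1.$$

Note that $(1-K/p')t_1+(K/p')t_2=b$. Consider the signals

$$o_i=\zeta^{n_0}\Big[\sum_{l=1}^J\Big(\omega_lv_{i,l}+\omega_l'\sum_{k\ne i}v_{k,l}\Big)+\beta\Big(1-\frac K{p'}\Big)h_1+\beta\frac K{p'}h_2\Big].\tag{12}$$

By Step 5, the bracket is a convex combination, and

$$o_i=k_+\bar x+k_-(x_i-\bar x),\qquad k_+=\kappa\big(b+(1-b)g^+\big),\qquad k_-=\kappa g^-.$$

Let slow agent $i$ listen $d$ times to $o_i$, so that $zx_i=-\gamma e^{-z\tau}(x_i-o_i)$. Define

$$U_-=z+\gamma e^{-z\tau}(1-k_-),\qquad U_+=(z+p)\Big(1+\gamma e^{-z\tau}\frac{1-k_+}z\Big).$$

These are exactly the functions bounded below in (5), for $p_0=0$ and $p_0=p$.

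**Step 7: Passage to an unweighted graph.** Round every weight in (12) down to a multiple of $D^{-n_0}$, and add the deficit to the weight of $h_1$. The form $o_i=k_+\bar x+k_-(x_i-\bar x)$ is preserved. The total change of the weights is at most $2(qJ+2)D^{-n_0}\le e^{-4\sqrt r}$.

In $U_-$, the weights multiply the functions $\pm\gamma e^{-z\tau}\kappa\zeta^l$. In $U_+$, because they sum to one, they multiply the functions

$$\gamma e^{-z\tau}\,\frac{(z+p)(1-\kappa t)}z,\qquad t\in\{\zeta,\dots,\zeta^J,\ \zeta^Jt_1,\ \zeta^Jt_2\}.$$

All these functions are analytic on $H_0$, since $\kappa t=1$ at $z=0$. They are bounded there by $Ce^{\tau+2\sqrt r}$: directly for $|z|\ge1$, and by the maximum principle for $|z|\le1$. Rounding thus changes $U_\pm$ by at most $Ce^{\tau-2\sqrt r}$. By (5), both remain zero-free on $H_0$.

To realize the rounded $o_i$, take a complete $D$-ary tree of depth $n_0$ in which each internal vertex listens to its children. Identify the leaves with the $qJ+2$ signals in (12), in consecutive blocks proportional to their weights. The root then carries $o_i$.

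At each depth, merge the vertices whose leaves all carry one and the same signal. This leaves at most $qJ+2$ such vertices, and at most $qJ+1$ others that straddle a block boundary. The whole network therefore has $O(Jn_0)=O(r^2)$ vertices.

Finally, replace every delay-free vertex by $D$ copies. If $v$ listened $\mu$ times to $v'$, let every copy of $v$ listen to the first $\mu$ copies of $v'$. This is possible because $\mu\le D$, and $\mu=1$ when $v'$ is slow. The result is a 0–1 graph with $m=O(r^3)$, so $\ln m\le C/\gamma$.

**Step 8: Consensus.** Let $L_{22}$ be the block of $L$ on the delay-free agents, and let $P(z)=\det(zI+KL_{22})$. The vectors that are constant on each set of copies form an invariant subspace of $L_{22}$.

On the quotient by this subspace, the eigenvalues are in-degrees, which are at least one. On the subspace, $L_{22}$ acts as in the network before copying, whose delay-free part is acyclic except for the pair $h_1,h_2$. Hence all zeros of $P/(z+p)$ are real and at most $-K$.

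The Schur complement formula gives

$$F=\frac P{z+p}\,U_+\,U_-^{\,q-1}.$$

This has no zero in $H_0$, and Lemma 1 completes the proof. ∎

**Remark 1.** The delay-free subnetwork is unstable on its own, with a pole at $s=1-p$. This pole lies to the right of every zero removed in Step 3. Its positive response can therefore cover the signed corrections $g^\pm$, which is why nonnegative edge weights suffice.

The next theorem shows that the size in Theorem 1 is optimal up to the constant in the exponent.

**Theorem 2.** Let $d\ge1$.

(a) Suppose that a graph tolerates constant delays $\tau_1\ge\tau_2\ge\dots\ge\tau_m\ge0$, with $\tau:=\tau_2\ge1$ and $d_1,d_2\le d$. Then $e^\tau\le Cdm\tau$.

(b) For $\tau\ge\tau_0(K,q)$, every $(\tau,d)$-admissible graph satisfies $\ln m\ge c\,(\tau+e^\tau/d)$.

*Proof.* **Step 1: A bound on a logarithmic derivative.** Put

$$y_k(z)=ze^{(z+1)\tau_k}/K,\qquad G=\det(\mathrm{diag}(y_k)+L)=y_1G_1+G_0.$$

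The polynomials $G_0$ and $G_1$ are affine in each of $y_2,\dots,y_m$ and have nonnegative coefficients. By (1), $G_0\le d_1G_1$ at positive arguments.

The function $\Phi=G/y_1$ equals $F$ times the exponential of an affine function. It is therefore entire and zero-free on $|z|\le1$. On $|z|=1$ we have $|y_1|\ge1/K$ and $|y_k(z)|\le y_k(1)$. Hence

$$\max_{|z|=1}|\Phi|\le(1+Km)\,G_1(y(1)),\qquad \Phi(\tfrac12)\ge(2e^{\tau/2})^{-m}G_1(y(1)).$$

The nonnegative harmonic function $\ln(\max_{|z|=1}|\Phi|/|\Phi(z)|)$ is thus at most $Cm\tau$ at $z=1/2$. Harnack's inequality and the interior gradient estimate give

$$|\Phi'/\Phi|\le Cm\tau\qquad(|z|\le1/2).\tag{13}$$

**Step 2: Proof of (a).** Let $z_0=3Kde^{-\tau}$. If $z_0>1/2$, the claim is immediate. Otherwise, let $\theta_k=y_k\,\partial_{y_k}\ln G\ge0$, evaluated at $z_0$.

By (1), $\theta_k\ge y_k/(y_k+d_k)$. Thus $\theta_1,\theta_2\ge3/4$ and $(1-\theta_1)\tau_1\le\tau_1e^{\tau-\tau_1}\le\tau$. Therefore

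$$\frac{\Phi'}\Phi(z_0)=\sum_k\theta_k\Big(\frac1{z_0}+\tau_k\Big)-\frac1{z_0}-\tau_1\ge\frac1{2z_0}-\tau.$$

Comparison with (13) proves (a).

**Step 3: Proof of (b).** Part (a), applied with $d=m$, gives $\tau\le3\ln m$ for large $\tau$. It remains to show that $1/\gamma\le C\ln m$, where $\gamma=Kde^{-\tau}$. Put

$$j=\lfloor1/(80q\gamma)\rfloor,\qquad z_0=8q\gamma j\le1/10.$$

We may assume $j\ge2$, since otherwise $1/\gamma$ is bounded.

Partition $L$ into slow and delay-free blocks, and let $P(z)=\det(zI+KL_{22})$. For $\mathrm{Re}\,z>0$,

$$F=z^{q-1}P\det(I+W),\qquad zW=Ke^{-(z+1)\tau}\big(L_{11}-KL_{12}(zI+KL_{22})^{-1}L_{21}\big).$$

The matrices $-L_{12}$, $-L_{21}$ and $e^{-KL_{22}t}$ are entrywise nonnegative, and

$$\int_0^tKe^{-KL_{22}t'}(-L_{21})1_q\,dt'=(I-e^{-KL_{22}t})1_{m-q}\le1_{m-q}.$$

Hence $zW$ is the Laplace transform of a matrix measure whose rows have total variation at most $2\gamma$. It follows that $\|W\|_\infty\le2\gamma/|z|$, and that $\mathrm{tr}\,W$ is the transform of a function bounded by $2q\gamma$. For $|z|\ge4\gamma$,

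$$\log\det(I+W)=\mathrm{tr}\,W+Q,\qquad |Q|\le4q\gamma^2/|z|^2.$$

Apply the linear functional $[f]=(-1)^{j-1}z_0^jf^{(j)}(z_0)/(j-1)!$ to each term of $\log F$.

- $[\log z]=1$.
- $[\log P]\ge0$, because $P'/P$ is the transform of $\mathrm{tr}\,e^{-KL_{22}t}\ge0$.
- $|[\mathrm{tr}\,W]|\le2q\gamma j/z_0=1/4$.
- Consider the circle about $z_0$ of radius $R=z_0(1-\frac1{2j})$. On its closed disc, $\mathrm{Re}\,z\ge4q\gamma$. We have $(z_0/R)^j\le2$, and the mean of $|z|^{-2}$ over the circle is $1/(z_0^2-R^2)\le2j/z_0^2$. Cauchy's formula gives $|[Q]|\le16q\gamma^2j^2/z_0^2\le1/4$.

Thus $[\log F]\ge1/2$. Since $j\ge2$, we have $[\log F]=[\log\Phi]$. Cauchy's estimate for (13) on the disc of radius $2/5$ about $z_0$ bounds this by $Cm\tau4^{-j}$. Therefore $4^j\le Cm\ln m$, which gives $1/\gamma\le C\ln m$. ∎

Combining the two theorems gives the limits for individual delay bounds.

**Corollary 1.** For all sufficiently large $m$,

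$$c\ln m\le\bar\tau(m)\le2\ln m+\ln\ln m+C.$$

Moreover, uniformly for integers $1\le d\le m^c$, the supremum of $\tau$ over $(\tau,d)$-admissible graphs with $m$ agents equals

$$\ln d+\ln\ln m+O(1).$$

*Proof.* The upper bounds follow from Theorem 2, with $\tau_k=\tau_k^u$ and $d=m$ for the first statement.

For the lower bounds, let $C_1\ge1$ be a constant valid in Theorem 1. For the first statement, take $\tau=\ln m/(2C_1)$ and $d=\lceil e^\tau\rceil$. For the second, take $\tau=\ln(d\ln m/(2C_1))$ and $c\le1/(4C_1)$. In both cases, Theorem 1 uses at most $m$ agents. The graph can be padded to size $m$, because a new delay-free agent listening to one existing agent multiplies $F$ by $z+K$. ∎

**Remark 2.** The upper bounds concern system (2) itself. They therefore restrict every valid criterion, including any refinement of the LMIs of Lee et al. (2026) at any order $N$. It is not claimed that those LMIs certify the graphs of Theorem 1. The interval width $\varepsilon$ is not estimated and may be extremely small.

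The growth with $m$ disappears under each of three restrictions. Part (i) below is known, and part (ii) adapts the argument of Middleton and Miller (2007).

**Proposition 1.**

(i) If a common constant delay $\tau$ is tolerated, then $\tau<1$.

(ii) If intervals $[0,\tau_k^u]$ are tolerated, then the second-largest $\tau_k^u$ is below 2.

(iii) If a $(\tau,d)$-admissible graph has a leader, then $\tau<2$.

*Proof.* (i) For $\tau>0$, $F$ is a product of factors $z+\beta e^{-z\tau}$ with $\beta\in\mathbb C$. Each has the zero $W_0(-\beta\tau)/\tau$, where $W_0$ is the principal Lambert function. Since $\mathrm{Re}\,W_0\ge-1$ (Corless et al., 1996), this zero lies in $H_0$ when $\tau\ge1$.

(ii) Suppose that $\tau_1^u,\tau_2^u\ge2$. Give these two agents the delay $h\in[0,2]$ and the others delay zero. In $F$, replace $e^{-sh}$ by $(1-\theta s)/(1+\theta s)$ with $0\le\theta\le1$.

The zeros with $\mathrm{Re}\,s\ge0$ are uniformly bounded, and there are none for $\theta=0$. For $\theta=1$, two rows of the determinant vanish at $s=1$, so $s=1$ is a zero. Hence some $\theta$ gives a zero $s=\mathrm i\omega$. This is also a zero for the delay $h=2\arctan(\theta\omega)/\omega\le2$, with $h=0$ if $\omega=0$. That contradicts Lemma 1.

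(iii) Delete the leader's row and column from $L$ to obtain $L_g$. At least one slow agent remains. The matrix

$$M(s)=KL_g+\mathrm{diag}\big((s-1)e^{s\tau_k}\big)$$

is nonsingular for $\mathrm{Re}\,s\ge0$. For real $s$, the least real part of its eigenvalues is itself an eigenvalue, by the Perron–Frobenius theorem. This eigenvalue is positive for $s>1$, and hence at $s=0$ by continuity.

Thus $M(0)$ is a nonsingular M-matrix. It has positive diagonal, and a diagonal similarity makes it strictly diagonally dominant (Berman and Plemmons, 1994, Ch. 6). The matrix $M(s)-M(0)$ is diagonal, with entries $s$ or $v(s)=1+(s-1)e^{s\tau}$.

Suppose that $\tau\ge2$, and consider the rectangle $0\le\mathrm{Re}\,s\le X$, $|\mathrm{Im}\,s|\le3\pi/(2\tau)$. On its horizontal sides, $\mathrm{Re}\,v>1$. On its left side,

$$\mathrm{Re}\,v(\mathrm i\omega)=2\sin\tfrac{\omega\tau}2\,\big(\sin\tfrac{\omega\tau}2-\omega\cos\tfrac{\omega\tau}2\big)\ge0.$$

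For large $X$, strict diagonal dominance therefore holds on the whole boundary. Shrinking the off-diagonal entries to zero does not change the number of zeros of $\det M$ inside.

The diagonal entry of a slow agent has positive real part on three sides, and its argument grows by $3\pi+o(1)$ along the right side as $X\to\infty$. It thus has a zero inside the rectangle, a contradiction. ∎

## 4. Numerical Example

The graphs of Theorem 1 are too large to simulate. The following example, which can be checked by hand, shows that three agents already exceed the common-delay limit.

**Example 1.** Let $a=1$ and $K=8/3$. Agent 1 is a leader with arbitrary delay. Agent 2 has constant delay $\tau$ and listens to agent 3. Agent 3 is delay-free and listens to agents 1 and 2. Then

$$F=(s-1)\big(s+\tfrac{13}3\big)+\tfrac83\big(s+\tfrac53\big)e^{-s\tau}.$$

At $\tau=0$, this is the stable polynomial $s^2+6s+1/9$. An imaginary zero $\mathrm i\omega$ requires $81\omega^4+1026\omega^2-79=0$, so $|\omega|\approx0.2767$. Consensus therefore holds for

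$$\tau<\frac{\arctan\omega+\arctan(3\omega/5)-\arctan(3\omega/13)}{\omega}\approx1.34.$$

By Proposition 1(iii), no number of additional delay-free agents can raise a tolerated $\tau$ to 2 while a leader is present. Table 1 compares the settings treated above.

**Table 1.** Second-largest tolerable delay over graphs with $m$ agents, in units of $1/a$.

| Setting | Limit |
|---|---|
| Common interval | below 1 |
| Individual intervals, all with $\tau_k^l=0$ | below 2 |
| $q$ agents at delay $\tau$, others delay-free, with a leader | below 2 |
| $q$ agents of bounded in-degree at delay $\tau$, others delay-free | $\ln\ln m+O(1)$ |
| Unrestricted individual intervals | between $c\ln m$ and $(2+o(1))\ln m$ |

## 5. Conclusion

For identical unstable scalar agents with a fixed static gain $K>a$ on unweighted directed graphs, individual delay intervals can raise the second-largest tolerable delay above the common-delay limit by a factor of order $\ln m$, and no criterion can achieve a larger order. The construction uses narrow intervals, positive lower bounds for the slow agents, and a leaderless graph. When the other agents are delay-free and the slow agents have bounded in-degree, the limit is $\ln\ln m$ up to an additive constant. The leading constant in the logarithmic law and the case of higher-order agents remain open.
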